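# UNIVERSAL VARIATIONAL PRINCIPLES, VARIABLE PREFERENCES, AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variational principle supplies a minimal point after a perturbation adapted to the problem at hand. We ask when a single variable preference, fixed in advance, can serve all problems at once. For ordering structures whose values are closed half-spaces, we prove that a real Banach space admits a structure under which every nonempty closed bounded set has a pre-less minimal (nondominated) point if and only if the space is reflexive. The same property for post-less minimal points characterizes the Radon–Nikodým property. In both cases the structure can be chosen arbitrarily close to a constant one, and so that all bounded descent sequences converge in norm. We obtain principles of the Ekeland type, with an ordering independent of the mapping, for quasibounded closed-graph set-valued mappings on complete metric spaces. We also show that a separable Banach space is reflexive if and only if it carries a strictly quasiconvex function that attains its infimum on every nonempty closed set.

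*2020 Mathematics Subject Classification.* 49J53, 90C29, 46B10, 46B22.

*Key words and phrases.* Variational principles, variable ordering structures, minimal points, set-valued mappings, reflexivity, Radon–Nikodým property.

## 1. Introduction and motivations

Optimization problems over closed bounded sets in infinite dimensions often have no solutions. The variational principles of Ekeland [10], Stegall [19], and Borwein and Preiss [4] restore existence by a small perturbation. Bao, Mordukhovich and Soubeyran [2] extended this approach to set-valued mappings whose values are compared by a variable ordering structure in the sense of Yu [21]; see also [9] and the later developments in [1, 3].

The motivation in [2] comes from behavioral models. There one wants to know whether an agent with changing preferences has a position that is not worth leaving, and whether successive improvements settle down. A move can be judged by the ordering cone at the point being left, which gives the *post-less* relation, or by the cone at the point being reached, which gives the *pre-less* relation. The two relations lead to parallel results in [2].

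In all these principles the perturbation is selected after the problem is given. However, a variable preference can itself be a perturbation of a constant one, and this suggests a stronger question. *Can one ordering structure, chosen once and for all, provide exact minimal points of all nonempty closed bounded sets and make all bounded improvement processes converge?* Small cones such as $\{0\}$ make this trivial. We therefore pose the question for the largest closed convex proper cones, the half-spaces.

We answer it completely for real Banach spaces, and the answer separates the two relations (Theorem 5.1).

- For the **pre-less** relation, such a structure exists if and only if the space is **reflexive**.
- For the **post-less** relation, it exists if and only if the space has the **Radon–Nikodým property** (RNP).

In these spaces the half-spaces can be taken uniformly close to any prescribed one. They can be required to contain a given closed convex cone exactly when that cone is well-based.

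The closest earlier work concerns a geometric game of Malý and Zelený [14], developed by Deville and Matheron [7] and Procházka [16]. In our language, Deville and Madiedo [6] proved that the RNP is equivalent to the existence of a nearly constant half-space structure whose bounded post-less descent sequences converge. That convergence statement is theirs, and our post-less construction adapts their transfinite slicing. What we add in this case is the existence of minimal points in all nonempty closed bounded sets, the set-valued form, and the exact condition on the cone.

The main contribution is the pre-less case. To our knowledge, neither existence nor convergence was known here, even in infinite-dimensional Hilbert spaces. Slicing does not apply, because convex sets must now be enlarged by small pieces, and adding one point to a convex set may change it far from that point. We lower convex functions at points of Fréchet differentiability while keeping a reserve of convexity for all finer scales.

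This also gives a new characterization of reflexivity: the existence of one strictly convex preference under which every nonempty closed set has a best element (Theorem 5.3). By comparison, in Lau's theorem on nearest points [13] the admissible centers of the distance function depend on the set.

Section 2 collects definitions and the classical results we use. Section 3 constructs the universal orderings, and Section 4 derives set-valued variational principles from them. Section 5 proves the converse statements and the characterizations. Section 6 discusses the scope of the results.

## 2. Basic definitions and preliminaries

Throughout, $Z\ne\{0\}$ is a real Banach space, and $\mathbb B$ and $\mathbb B^*$ are the closed unit balls of $Z$ and $Z^*$. Further, $(X,d)$ is a nonempty complete metric space, and $W:=X\times Z$ carries the sum metric. We write $w=(x,z)$ and $w'=(x',z')$, and regard functions of $x$ or $z$ alone as functions on $W$. A subset of $W$ is *$Z$-bounded* if its projection onto $Z$ is bounded. If $X$ is a singleton, we identify $W$ with $Z$.

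**Definition 2.1** (pre-less and post-less relations [2])**.** Given $K\colon Z\rightrightarrows Z$, put
$$u\preceq^{\rm pre}z\iff z-u\in K[u],\qquad u\preceq^{\rm post}z\iff z-u\in K[z].$$
A point $\bar z\in\Xi\subset Z$ is PRE-LESS MINIMAL if no $u\in\Xi\setminus\{\bar z\}$ satisfies $u\preceq^{\rm pre}\bar z$. A sequence with $z_{k+1}\preceq^{\rm pre}z_k$ for all $k$ is a PRE-LESS DESCENT SEQUENCE. The post-less notions are defined in the same way.

**Definition 2.2** (universal half-space structures)**.** We call $K$ a HALF-SPACE STRUCTURE if
$$K[z]=\{v\in Z\mid\langle p(z),v\rangle\ge0\}$$
for some $p\colon Z\to Z^*\setminus\{0\}$. It is PRE-LESS (POST-LESS) UNIVERSAL if every nonempty closed bounded subset of $Z$ has a pre-less (post-less) minimal point.

We assume neither regularity of $p$ nor transitivity of the two relations.

**Example 2.3** (the natural candidate fails in infinite dimensions)**.** In a Hilbert space take $p(z)=z$ for $z\ne0$. A point of least norm in $\Xi$ is pre-less minimal, so this structure is pre-less universal in finite dimensions.

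In $\ell^2$, start at $e_1$ and, for $n=1,2,\dots$, turn a line from $\mathbb Re_n$ to $\mathbb Re_{n+1}$ in $2^n$ equal steps. At each step project the current point onto the new line. This gives a bounded pre-less descent sequence. It is weakly null, and its norms are at least $\prod_n\cos^{2^n}(\pi/2^{n+1})>0$. Its terms therefore form a closed bounded set without pre-less minimal points.

A closed convex cone $\Theta\subset Z$ is *well-based* if there are $\ell\in Z^*\setminus\{0\}$ and $c>0$ such that
$$\langle\ell,\theta\rangle\ge c\|\theta\|\quad\text{for all }\theta\in\Theta.\tag{2.1}$$
For $\Theta\neq\{0\}$ this means that $\Theta$ has a bounded base. The cone $\{0\}$ satisfies (2.1) with every $\ell\ne0$.

A preorder $\preceq$ on $W$ is *total* if any two points are comparable. We denote its strict part by $\prec$ and its level sets by $\mathcal L(w):=\{w'\mid w'\preceq w\}$. A *least element* of $\Xi\subset W$ is a point $\bar w\in\Xi$ with $\bar w\preceq w$ for all $w\in\Xi$.

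**Definition 2.4** (regular preorders)**.** A total preorder on $W$ is REGULAR if every $Z$-bounded strictly decreasing sequence $\{w_k\}$ converges to a point $\bar w$ with $\bar w\preceq w_k$ for all $k$.

The next statement is a special case of the minimal point theorems in [5] and [2, Corollary 3.3]. We include the short argument.

**Proposition 2.5** (existence of least elements)**.** *Let $\preceq$ be a regular total preorder and let $\Xi\subset W$ be closed. If $\Xi\cap\mathcal L(w_0)$ is $Z$-bounded for some $w_0\in\Xi$, then $\Xi$ has a least element.*

*Proof.* Suppose not. Given $w_k\in\Xi$, let $r_k\in(0,\infty]$ be the supremum of the distances from $w_k$ to the points of $\Xi$ strictly below it. Choose such a point $w_{k+1}$ at distance at least $\min\{1,r_k/2\}$. By regularity, $w_k\to\bar w\in\Xi$ with $\bar w\preceq w_k$, and hence $r_k\to0$. Take $u\in\Xi$ with $u\prec\bar w$. Then $u$ is within $r_k$ of $w_k$ for every $k$. Thus $u=\bar w$, a contradiction. $\square$

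We use the following classical results.

- **(R1)** Every reflexive space has an equivalent locally uniformly rotund norm $|\cdot|$. This means that $|z_k|\to|z|$ and $|z_k+z|\to2|z|$ imply $z_k\to z$ [20].
- **(R2)** A continuous convex function on a reflexive space is Fréchet differentiable on a dense set [15].
- **(R3)** (Stegall's principle; [19], [15, Section 5].) Let $Z$ have the RNP. Let $\varphi\colon Z\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous, with $\varphi\ge\kappa\|\cdot\|-C$ for some $\kappa>0$ and $C\in\mathbb R$. Then there are $z^*\in Z^*$ of arbitrarily small norm such that $\varphi+z^*$ has a minimizer to which all its minimizing sequences converge.
- **(R4)** (Bishop–Phelps; see [15].) The functionals attaining their maximum on a given nonempty closed bounded convex subset of a Banach space are dense in the dual.
- **(R5)** (Huff–Morris; [12], [8, Chapter VII].) If $Z$ lacks the RNP, it contains a nonempty closed bounded set on which no nonzero functional attains its minimum.

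## 3. Universal minimal point theorems

We construct regular total preorders that are compatible with the linear structure of $Z$. By Proposition 2.5, each of them selects least elements in all nonempty closed $Z$-bounded sets. Orders with least elements in closed sets, without any convexity requirement, go back to [11].

Let $Z$ be reflexive. Fix a norm $|\cdot|\le\|\cdot\|$ as in (R1) and put
$$\nu(z):=\sqrt{1+|z|^2},\qquad\Delta(z,u):=\frac{\nu(z)+\nu(u)}2-\nu\Big(\frac{z+u}2\Big).$$
The function $\nu$ is convex, coercive, and $1$-Lipschitz.

**Theorem 3.1** (universal minimal point theorem, pre-less case)**.** *Let $Z$ be reflexive, let $f\colon Z\to\mathbb R$ be convex and continuous, and let $0<\varepsilon\le1$. Then there are a regular total preorder $\preceq$ on $W$ with closed level sets and a mapping $p\colon W\to Z^*$ such that:*

**(P1)** *$p(w)\in\partial f(z)+\varepsilon\mathbb B^*$ for all $w\in W$.*

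**(P2)** *If $w'\preceq w$ and $w'\ne w$, then $\langle p(w),z'-z\rangle<\varepsilon d(x,x')$.*

**(P3)** *If $w'\preceq w$, then $f(z')+\varepsilon\nu(z')<f(z)+\varepsilon\nu(z)+\varepsilon$.*

The proof rests on two lemmas. Call $S\subset W$ *$\delta$-flat* if its projection onto $X$ has diameter at most $\delta$ and there is a continuous affine function $a\le\nu$ on $Z$ such that
$$\nu(z)-a(z)\le\delta\quad\text{whenever }(x,z)\in S\text{ and }\|z\|\le1/\delta.$$
Subsets of $\delta$-flat sets are $\delta$-flat.

**Lemma 3.2** (flat tails force convergence)**.** *Let $Z$ be reflexive. Then $\Delta(z,u)>0$ for $z\ne u$. If a $Z$-bounded sequence in $W$ has a $2^{-n}$-flat tail for every $n\ge1$, then it converges.*

*Proof.* The function $\sigma(t)=\sqrt{1+t^2}$ is strictly convex and strictly increasing on $[0,\infty)$. We have
$$\Delta(z,u)=\Big[\frac{\sigma(|z|)+\sigma(|u|)}2-\sigma\Big(\frac{|z|+|u|}2\Big)\Big]+\Big[\sigma\Big(\frac{|z|+|u|}2\Big)-\sigma\Big(\frac{|z+u|}2\Big)\Big],$$
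and both brackets are nonnegative. So if $\{u_k\}$ is bounded and $\Delta(z,u_k)\to0$, then $|u_k|\to|z|$ and $|z+u_k|\to2|z|$, whence $u_k\to z$. This includes the first assertion.

Let $(x_k,z_k)$ be as in the second assertion. Then $\{x_k\}$ is Cauchy. By reflexivity, a subsequence of $\{z_k\}$ has a weak limit $\bar z$. For every large $n$ there is a continuous affine $a_n\le\nu$ such that the closed convex set $\{\nu-a_n\le2^{-n}\}$ contains a tail of $\{z_k\}$, and hence contains $\bar z$. Since $\nu-a_n\ge0$, we get $\Delta(\bar z,z_k)\le2^{-n}$ for large $k$. Therefore $z_k\to\bar z$. $\square$

A *ladder* from $g_0$ to $g_\mu$ is a pointwise nonincreasing family $(g_\alpha)_{\alpha\le\mu}$ of real functions on $W$, indexed by ordinals, with $g_\lambda=\inf_{\alpha<\lambda}g_\alpha$ at limit ordinals. Its *steps* are the pairs $(g_\alpha,g_{\alpha+1})$. It is a *$\delta$-ladder* if, for every $\alpha<\mu$,
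$$g_\alpha-g_{\alpha+1}\le\delta\quad\text{and}\quad\{g_{\alpha+1}<g_\alpha\}\ \text{is $\delta$-flat}.$$
If every step of a ladder is replaced by a $\delta$-ladder joining the same two functions, the result is a $\delta$-ladder containing the original one.

**Lemma 3.3** (lowering a convex function by flat steps)**.** *Let $Z$ be reflexive, $\delta>0$, and $N\in\mathbb N$. There is a $\delta$-ladder from $\nu$ to $\nu-N\delta/2$ whose members are convex in $z$ and $1$-Lipschitz in $x$.*

*Proof.* Subtracting constants and concatenating reduces the claim to $N=1$. Put $\tau:=\delta/2$.

*Step 1: one lowering.* Let $g\colon Z\to\mathbb R$ be convex with $\nu-\tau\le g\le\nu$ and $g\ne\nu-\tau$. We find a convex function $\tilde g\ne g$ with $\nu-\tau\le\tilde g\le g$, and a continuous affine $a\le\nu$, such that
$$\nu(z)-a(z)\le\delta\quad\text{whenever }\tilde g(z)<g(z)\text{ and }\|z\|\le1/\delta.\tag{3.1}$$

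Being locally bounded, $g$ is continuous. By (R2) it is Fréchet differentiable at some $y$ with $g(y)>\nu(y)-\tau$. Put $a(z):=g(y)+\langle\nabla g(y),z-y\rangle$, so that $a\le g\le\nu$.

For $t>0$ let $A_t$ be the set of continuous affine functions $b\le g$ with $b(y)>g(y)-t$. If $b\in A_t$ has slope $b^*$ and $\|v\|=\sqrt t$, then
$$\langle b^*-\nabla g(y),v\rangle\le g(y+v)-a(y+v)+t=o(\sqrt t)$$
uniformly in $b$ and $v$. Hence $\sup_{b\in A_t}\|b^*-\nabla g(y)\|\to0$ as $t\downarrow0$. Since also $b(y)\le a(y)$, we can fix $0<t\le g(y)-\nu(y)+\tau$ so small that
$$b(z)\le a(z)+\tau\quad\text{for all }b\in A_t\text{ and }\|z\|\le1/\delta.$$

Let $\tilde g$ be the supremum of the continuous affine minorants of $g$ that are not in $A_t$. These include all continuous affine minorants of $\nu-\tau$, so $\nu-\tau\le\tilde g\le g$. Moreover, $\tilde g(y)\le g(y)-t$.

Suppose that $\tilde g(z)<g(z)$, and take a continuous affine $b\le g$ with $b(z)=g(z)$. Then necessarily $b\in A_t$. If $\|z\|\le1/\delta$, this gives $\nu(z)\le b(z)+\tau\le a(z)+\delta$, which is (3.1).

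*Step 2: iteration.* Start with $e_0=\nu$, apply Step 1 at successor ordinals, and take infima at limit ordinals. The infimum of a nonincreasing family of convex functions is convex. The functions obtained are distinct, so the process stops, and it can stop only at $e_\mu=\nu-\tau$.

*Step 3: localization in $X$.* Well-order $X=\{x_i\mid i<\kappa\}$ and put
$$\psi_\beta(x):=\sup\big(\{0\}\cup\{\tau-d(x_i,x)\mid i<\beta\}\big),\qquad\beta\le\kappa.$$
These functions are $1$-Lipschitz, increase from $\psi_0=0$ to $\psi_\kappa=\tau$, and equal the supremum of their predecessors at limit ordinals. Replace each step $(e_\alpha,e_{\alpha+1})$ by
$$\big(\max\{e_{\alpha+1},\,e_\alpha-\psi_\beta\}\big)_{\beta\le\kappa}.$$
This is a ladder from $e_\alpha$ to $e_{\alpha+1}$, because $e_\alpha-\tau\le e_{\alpha+1}$. Its $\beta$th step has height at most $\tau$ and changes the function only on
$$\{x\mid d(x,x_\beta)<\tau\}\times\{z\mid e_{\alpha+1}(z)<e_\alpha(z)\}.$$
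This set is $\delta$-flat by (3.1). $\square$

*Proof of Theorem 3.1.* *Step 1: a chain of functions.* Put $r_n:=\varepsilon(1+2^{-n})/2$ for $n\ge0$. Let $\mathcal C_n$ consist of the functions $f+r_n\nu+k$, where $k\colon W\to\mathbb R$ is convex in $z$ and $(\varepsilon-r_n)$-Lipschitz in $x$. These classes increase with $n$ and are closed under finite maxima.

For $j\in\mathbb Z$ put $\varphi_j:=f+\varepsilon\nu-j\varepsilon\in\mathcal C_0$. We construct ladders $\Lambda_{j,n}\subset\mathcal C_n$ from $\varphi_j$ to $\varphi_{j+1}$, starting with the single step $\Lambda_{j,0}:=(\varphi_j,\varphi_{j+1})$.

For $n\ge1$ let $s:=r_{n-1}-r_n\in(0,1)$. Lemma 3.3 gives a $2^{-n}$-ladder $(e_\alpha)$ from $\nu$ to $\nu-C$ with $C\ge\varepsilon/s$. Replace every step $(g,g^+)$ of $\Lambda_{j,n-1}$ by
$$\big(\max\{g^+,\,g+s(e_\alpha-\nu)\}\big)_\alpha.$$
Since $g-g^+\le\varepsilon$, this is a $2^{-n}$-ladder from $g$ to $g^+$. It lies in $\mathcal C_n$, because for $g=f+r_{n-1}\nu+k$ we have
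$$g+s(e_\alpha-\nu)=f+r_n\nu+(k+se_\alpha).$$
We obtain a $2^{-n}$-ladder $\Lambda_{j,n}$ containing $\Lambda_{j,n-1}$.

The set $\mathcal G$ of all members of all these ladders is totally ordered pointwise. Define
$$w'\preceq w\iff\big[\,g(w)\le0\Rightarrow g(w')\le0\ \text{ for all }g\in\mathcal G\,\big].$$
The sets $\{g\le0\}$ are nested, so $\preceq$ is a total preorder. Taking $g=\varphi_j$ with the least $j$ such that $\varphi_j(w)\le0$ gives (P3).

*Step 2: first contact with a set.* Let $Y\subset W$ be nonempty and $Z$-bounded. Since $f$ has a continuous affine minorant, $f+\varepsilon\nu$ is bounded below on $Y$. Hence there is $j$ such that $\varphi_j>0$ on $Y$ while $\varphi_{j+1}\le0$ somewhere on $Y$.

Given $n\ge1$, let $g$ be the first member of $\Lambda_{j,n}$ for which $Y_n:=Y\cap\{g\le0\}\ne\emptyset$. We claim that one of the following holds:

(a) $Y_n$ is $2^{-n}$-flat, and $g>-2^{-n}$ on $Y_n$;

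(b) $g=0$ on $Y_n$, and every point of $Y_n$ is a least element of $Y$.

The index of $g$ is not zero. If it is a successor, the preceding member is positive on $Y$, and (a) follows from the definition of a $2^{-n}$-ladder.

If the index is a limit, then $g$ is the infimum of the earlier members. These are positive on $Y$, so $g=0$ on $Y_n$. Now let $y'\in Y$ and $h\in\mathcal G$ satisfy $h(y')\le0$. Since $\mathcal G$ is a chain, $h$ lies below all the earlier members. Thus $h\le g$, and so $h\le0$ on $Y_n$. This proves (b).

*Step 3: supporting functionals.* For $w\in W$ put
$$g_w:=\sup\{g\in\mathcal G\mid g(w)\le0\},$$
so that $\mathcal L(w)=\{g_w\le0\}$. Step 2, applied to $Y=\{w\}$ for every $n$, gives
$$g_w(w)=0\quad\text{and}\quad\varphi_{j+1}\le g_w\le\varphi_j\ \text{ for some }j.$$
For every $g\in\mathcal G$, the function $g-f-\frac\varepsilon2\nu$ is convex in $z$ and $\frac\varepsilon2$-Lipschitz in $x$. The same is therefore true for $g_w$.

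The convex function $g_w(x,\cdot)-f$ is bounded above by $\varepsilon\|\cdot\|$ plus a constant. Hence it is continuous, and its subgradients lie in $\varepsilon\mathbb B^*$. This holds for every value of the first variable, so $g_w$ is continuous and $\mathcal L(w)$ is closed.

Let $p(w)$ be the sum of a subgradient of $f$ at $z$ and a subgradient of $g_w(x,\cdot)-f$ at $z$. Then (P1) holds, and $p(w)$ is a subgradient of $g_w(x,\cdot)$ at $z$.

If $w'\preceq w$, then $g_w(x,z')\le\frac\varepsilon2d(x,x')$. Consequently,
$$\tfrac12\langle p(w),z'-z\rangle\le g_w\Big(x,\frac{z+z'}2\Big)\le\tfrac12g_w(x,z')-\tfrac\varepsilon2\Delta(z,z')\le\tfrac\varepsilon4d(x,x')-\tfrac\varepsilon2\Delta(z,z').$$
For $w'\ne w$ we have $d(x,x')>0$ or $\Delta(z,z')>0$, and (P2) follows.

*Step 4: regularity.* Let $\{w_k\}$ be $Z$-bounded and strictly decreasing. The set $Y$ of its terms has no least element, so (a) holds for every $n$. Each $Y_n$ contains some $w_k$, and hence all later terms. By Lemma 3.2 the sequence converges. Its limit belongs to each of the closed sets $\mathcal L(w_k)$. $\square$

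We turn to the post-less case. The proof follows the slicing scheme of [6, 7, 16]. The slices are arranged so that the limit of a decreasing sequence stays below its terms.

**Theorem 3.4** (universal minimal point theorem, post-less case)**.** *Let $Z$ have the RNP, let $\ell\in Z^*$ and $\varepsilon>0$, and put $\rho(z):=\langle\ell,z\rangle-\varepsilon\|z\|$. Then there are a regular total order $\preceq$ on $W$ and a mapping $p\colon W\to Z^*$ such that:*

**(Q1)** *$p(w)\in\ell+\varepsilon\mathbb B^*$ for all $w\in W$.*

**(Q2)** *If $w\preceq w'$ and $w'\ne w$, then $\langle p(w),z-z'\rangle<\varepsilon d(x,x')$.*

**(Q3)** *If $w'\preceq w$, then $\rho(z')<\rho(z)+\varepsilon$.*

*Proof.* Let $H$ be the Banach space of functions $h(x,z)=\langle z^*,z\rangle+\psi(x)$ with $\psi$ bounded and Lipschitz, normed by $\|z^*\|+\sup|\psi|+\operatorname{Lip}\psi$. Call $(U,h)$ *admissible* if $U\subset W$ is nonempty and closed, $\rho$ is bounded below on $U$, and $\|h-\ell\|<\varepsilon$. In this case $h-\kappa\|z\|$ is bounded below on $U$ for $\kappa:=\varepsilon-\|h-\ell\|>0$.

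*Step 1: two properties of admissible pairs.* Let $(U,h)$ be admissible, $b:=\inf_Uh$, and $m>0$.

**(S1)** There is $\eta>0$ such that $h'(w')\ge h'(w)+m/2$ whenever $\|h'-h\|\le\eta$, $w,w'\in U$, $h(w)\le b+m$, and $h(w')\ge b+2m$.

Indeed, $1+\|z\|\le C(m+h-b)$ on $U$ for some $C>0$. With $\eta:=1/(10C)$ we get $|h'-h|\le(m+h-b)/10$ on $U$. Hence $h'(w)\le b+1.2m$ and $h'(w')\ge b+1.7m$.

**(S2)** For every $\tau>0$ there are $h'\in H$ and $c'\in\mathbb R$ with $\|h'-h\|\le\tau$ such that $S':=U\cap\{h'<c'\}$ is nonempty, has diameter at most $\tau$, and lies in $\{h<b+m\}$.

To see this, apply (R3) to the lower semicontinuous hull of $z\mapsto\inf\{h(x,z)\mid(x,z)\in U\}$. We obtain $h_1=h+z^*$ with $\|z^*\|\le\tau/2$ and with $b_1:=\inf_Uh_1$ finite. The diameter of the $Z$-projection of $T_s:=U\cap\{h_1<b_1+s\}$ tends to zero as $s\downarrow0$. If $z^*$ is small enough, (S1) with $m/2$ in place of $m$ gives $T_s\subset\{h<b+m\}$ for $s\le m/4$. Pick $(x_0,z_0)\in T_s$ and put
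$$h':=h_1+\tfrac\tau4\min\{d(x_0,\cdot),1\},\qquad c':=b_1+s.$$
Then $(x_0,z_0)\in S'\subset T_s$, and $\min\{d(x_0,x),1\}<4s/\tau$ on $S'$. Thus (S2) holds for small $s$.

*Step 2: cells.* A *cell* is a quadruple $(U,h,c,\tau)$ such that $(U,h)$ is admissible, $0<\tau<\varepsilon-\|h-\ell\|$, and the *slice* $S:=U\cap\{h<c\}$ is nonempty.

Well-order the open ball $O:=\{z^*\mid\|z^*-\ell\|<\varepsilon\}$, and order $\mathbb Z\times O$ lexicographically. For a label $(j,z^*)\in\mathbb Z\times O$ take $h:=z^*$, $c:=(j+1)\varepsilon$, any allowed $\tau$, and
$$U:=\{w\mid\rho(z)\ge j\varepsilon,\ \langle y^*,z\rangle\ge c\text{ for all }y^*\in O\text{ preceding }z^*\}.$$
The quadruples with nonempty slices are the cells of generation zero. Since $\rho=\inf_{y^*\in O}y^*$, their slices partition $W$. The slice labeled $(j,z^*)$ lies in $\{j\varepsilon\le\rho<(j+1)\varepsilon\}$, and the corresponding $U$ is the union of the slices with that label or a larger one.

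Next we subdivide an arbitrary cell $(U,h,c,\tau)$. Put $U^0:=U$, and take intersections at limit ordinals. As long as $U^\alpha$ meets $\{h<c\}$, let
$$m^\alpha:=\tfrac12\big(c-\inf\nolimits_{U^\alpha}h\big),\qquad\tau^\alpha:=\tfrac12\min\{\tau,\eta^\alpha\},$$
where $\eta^\alpha$ is given by (S1) for $(U^\alpha,h)$ and $m^\alpha$. Apply (S2) with these data to get $h^\alpha$, $c^\alpha$, and a slice $S^\alpha$. Then $(U^\alpha,h^\alpha,c^\alpha,\tau^\alpha)$ is a cell of the next generation. Continue with the closed set $U^{\alpha+1}:=U^\alpha\setminus S^\alpha$.

Since $h<c-m^\alpha$ on $S^\alpha$, we have
$$\operatorname{cl}S^\alpha\subset S.\tag{3.2}$$
Each stage removes a nonempty set, so the process stops. The slices $S^\alpha$ then partition $S$.

*Step 3: the order.* Every $w\in W$ lies in the slice $S_n$ of exactly one cell $(U_n,h_n,c_n,\tau_n)$ of each generation $n$. This gives $w$ an address $(j,z^*,\alpha_1,\alpha_2,\dots)$. Distinct points have distinct addresses, because $\operatorname{diam}S_n\le\tau_n\le2^{-n}\tau_0$ for $n\ge1$. Order $W$ lexicographically by addresses. The first entry gives (Q3). By induction on $n$, every $w'\succeq w$ belongs to $U_n$.

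The functions $h_n$ converge in $H$ to some $h_\infty=p(w)+\psi$ with $\|h_\infty-\ell\|\le\varepsilon$. This defines $p(w)$ and gives (Q1).

Let $w'\succ w$, and choose $n$ with $w'\notin S_n$. Put $b:=\inf_{U_{n+1}}h_n$ and $m:=(c_n-b)/2$. Then $w,w'\in U_{n+1}$, $h_n(w)<b+m$, and $h_n(w')\ge c_n=b+2m$. Since $\|h_\infty-h_n\|\le2\tau_{n+1}$, property (S1) applies and gives $h_\infty(w')>h_\infty(w)$. As $\operatorname{Lip}\psi\le\varepsilon$, this proves (Q2).

Finally, let $\{w_k\}$ be $Z$-bounded and decreasing. The first entries of the addresses are bounded and nonincreasing, so they are eventually constant. By well-ordering, the same then holds for each subsequent entry in turn. Thus there are nested slices, one of each generation, each containing a tail of the sequence. The sequence is therefore Cauchy, and by (3.2) its limit lies in all these slices. The address of the limit consists of the eventual entries, so it does not exceed the address of any $w_k$. $\square$

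## 4. Set-valued variational principles with universal ordering

Let $\Theta$ be a closed convex cone, and let $\ell$ and $c$ satisfy (2.1). Fix $\gamma>0$, a direction $\xi\in Z$ with $\langle\ell,\xi\rangle>0$, and a cost $q\colon X\times X\to\mathbb R$ with $q\ge d$. For instance, $q$ may be any quasimetric dominating the complete metric $d$.

Given $p\colon W\to Z^*$, put $K[w]:=\{v\mid\langle p(w),v\rangle\ge0\}$. A move from $w$ to $w'\ne w$ is *worthwhile* if
$$z-z'-\gamma q(x,x')\xi\in\begin{cases}K[w']&\text{in the pre-less case},\\ K[w]&\text{in the post-less case}.\end{cases}$$
As in [2], a mapping $F\colon X\rightrightarrows Z$ is *quasibounded from below* if $F(X)\subset M+\Theta$ for some bounded set $M$.

**Theorem 4.1** (universal set-valued variational principle)**.** *Assume that $Z$ is reflexive in the pre-less case and that $Z$ has the RNP in the post-less case. For every sufficiently small $\varepsilon>0$ there are a total preorder $\preceq$ on $W$ and a mapping $p\colon W\to\ell+\varepsilon\mathbb B^*$ such that each $K[w]$ is a half-space containing $\Theta$ and the following holds. For every $F\colon X\rightrightarrows Z$ that is quasibounded from below and has nonempty closed graph:*

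**(i)** *The set $\operatorname{gph}F$ has a least element $(\bar x,\bar z)$. No worthwhile move leads from it to another point of $\operatorname{gph}F$, and*
$$\langle\ell,\bar z\rangle<\langle\ell,z\rangle+\varepsilon(1+\|z-\bar z\|)\quad\text{for all }z\in F(X).$$

**(ii)** *Every infinite sequence of successive worthwhile moves in $\operatorname{gph}F$ converges.*

*Proof.* Take $\varepsilon\in(0,1]$ with $2\varepsilon\le c$ and $\gamma(\langle\ell,\xi\rangle-\varepsilon\|\xi\|)\ge\varepsilon$. Apply Theorem 3.1 with $f=\ell$ in the pre-less case, and Theorem 3.4 in the post-less case. Each $p(w)$ is nonnegative on $\Theta$ and satisfies $\gamma\langle p(w),\xi\rangle\ge\varepsilon$. In particular, $p(w)\ne0$.

A pre-less worthwhile move from $w$ to $w'$ gives $\langle p(w'),z-z'\rangle\ge\varepsilon d(x,x')$. By (P2) this excludes $w\preceq w'$. A post-less worthwhile move gives the same inequality with $p(w)$, which excludes $w\preceq w'$ by (Q2). In either case
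$$w'\prec w.\tag{4.1}$$

On $M+\Theta$ we have $\langle\ell,z\rangle\ge2\varepsilon\|z\|-C$ for some $C$. By (P3) or (Q3), every set $\operatorname{gph}F\cap\mathcal L(w_0)$ is therefore $Z$-bounded. Proposition 2.5 provides a least element, and (4.1) rules out worthwhile moves from it within the graph. The estimate in (i) follows from (P3) or (Q3), since $\nu$ and the norm are $1$-Lipschitz. Assertion (ii) follows from (4.1) and regularity. $\square$

The absence of worthwhile moves in (i) has the form of conclusions (4.2) and (4.18) in [2], now with half-spaces that depend on the pair $(x,z)$. The minimal points of different mappings are selected consistently, since one preorder serves all of them.

When $X$ is a singleton and $q=0$, the perturbation term disappears. For example, the linear perturbation in Stegall's principle can be prescribed before the function is known.

**Corollary 4.2** (universal linear perturbations)**.** *Let $Z$ have the RNP and let $\varepsilon>0$. There is $\pi\colon Z\times\mathbb R\to\varepsilon\mathbb B^*$ with the following property. For every lower semicontinuous $\varphi\colon Z\to\mathbb R\cup\{\infty\}$ that is bounded below and has nonempty bounded domain, there is $\bar z\in\operatorname{dom}\varphi$ at which $\varphi+\langle\pi(\bar z,\varphi(\bar z)),\cdot\rangle$ attains a strict global minimum.*

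*Proof.* Apply the post-less case in $Z\times\mathbb R$, with $X$ a singleton, $q=0$, $\Theta=\{0\}\times\mathbb R_+$, and $\ell(z,t)=t$. Write $p=(z^*,\lambda)$. If $p$ is close enough to $\ell$, then $\lambda>0$ and $\pi:=z^*/\lambda$ has norm at most $\varepsilon$.

The epigraph of $\varphi$ is closed and quasibounded from below. Its least element $(\bar z,\bar t)$ satisfies $\langle\pi(\bar z,\bar t),z-\bar z\rangle+t-\bar t>0$ at all its other points $(z,t)$. This forces $\bar t=\varphi(\bar z)$ and proves the claim. $\square$

## 5. Characterizations of reflexivity and the Radon–Nikodým property

We now show that the assumptions on the space and on the cone are necessary.

**Theorem 5.1** (existence of universal ordering structures)**.** *Let $\Theta$ be a closed convex cone in a real Banach space $Z\neq\{0\}$. The following are equivalent:*

**(a)** *$Z$ is reflexive and $\Theta$ is well-based.*

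**(b)** *There is a pre-less universal half-space structure with $\Theta\subset K[z]$ for all $z$.*

**(c)** *There is a half-space structure with $\Theta\subset K[z]$ for all $z$ whose bounded pre-less descent sequences all converge in norm.*

*The same equivalences hold with "reflexive" replaced by "has the RNP" and "pre-less" replaced by "post-less".*

*In either case, under* (a) *a single structure satisfies both* (b) *and* (c)*. It can be chosen with $\sup_z\|p(z)-\ell\|\le\varepsilon$, for any $\ell$ as in* (2.1) *and any $\varepsilon>0$.*

For $\Theta=\{0\}$, the post-less equivalence of (a) and (c) is the result of [6].

Since $p$ need not be continuous or even measurable, we prove the pre-less converse for abstract relations. Let $\lhd$ be a binary relation on $Z$ with the *midpoint property*:
$$\frac{a+b}2\lhd a\quad\text{or}\quad\frac{a+b}2\lhd b\qquad\text{whenever }a\ne b.$$
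A set $D$ is a *lower set* if $z\in D$ and $u\lhd z$ imply $u\in D$. Lower sets are midpoint convex, so their closures are convex. Let $D(z)$ be the smallest lower set containing $z$. It consists of $z$ and the points reached from $z$ by finite descending chains.

An *escaping sequence* is a bounded sequence with $z_{k+1}\lhd z_k$ for all $k$ and $\inf_{j\ne k}\|z_j-z_k\|>0$. The construction of such sequences below is modeled on the streams used in the study of the drop property [18].

**Lemma 5.2** (relations without escaping sequences)**.** *Suppose that $\lhd$ has the midpoint property and admits no escaping sequence.*

**(i)** *Let $y^*\ne0$ be bounded above on a nonempty lower set $D$. Then every bounded sequence in $\operatorname{cl}D$ along which $y^*$ tends to $\sup_Dy^*$ has a convergent subsequence.*

**(ii)** *If some lower set is neither dense nor nowhere dense, then $Z$ is reflexive.*

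**(iii)** *If $Z$ is separable and infinite-dimensional, then the set $N:=\{z\mid D(z)\text{ is nowhere dense}\}$ is nowhere dense.*

*Proof.* We first show that the following configuration is impossible.

$(*)$ $D$ is a lower set, $A\subset D$ is bounded, $E\ne\emptyset$ is disjoint from $D$, and $r>0$. For each $z\in E$, the set $\{u\in A\mid(z+u)/2\in E\}$ cannot be covered by finitely many closed balls of radius $r$.

Assume $(*)$ and take $z_1\in E$. Given $z_1,\dots,z_k\in E$, choose $u\in A$ such that $z_{k+1}:=(z_k+u)/2\in E$ and $\|u-(2z_j-z_k)\|>r$ for all $j\le k$. Then $\|z_{k+1}-z_j\|>r/2$ for $j\le k$. The relation $z_{k+1}\lhd u$ would put $z_{k+1}$ in $D$, so $z_{k+1}\lhd z_k$. The sequence is bounded, hence escaping, which is a contradiction.

(i) By approximation we may assume that the sequence lies in $D$. If it has no convergent subsequence, it has a subsequence $A$ whose mutual distances exceed some $2r>0$. Put $E:=\{y^*>\sup_Dy^*\}$. For $z\in E$, all but finitely many $u\in A$ satisfy $(z+u)/2\in E$. This is $(*)$.

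(ii) Let $C$ be the closure of the given lower set. It is convex, has nonempty interior, and differs from $Z$. Suppose that $Z$ is not reflexive. We show that $C$ violates (i), and for this purpose we may translate $C$ so that $0\in\operatorname{int}C$.

The polar $C^\circ:=\{y^*\mid y^*\le1\text{ on }C\}$ is convex, weak\* compact, and different from $\{0\}$. The elements of $Z^{**}\setminus Z$ with positive supremum on $C^\circ$ form a nonempty open set. By (R4) and rescaling, some $z^{**}\notin Z$ attains the maximum value $1$ on $C^\circ$, at a point $y^*$.

Let $R:=\|z^{**}\|$. Since $C^\circ$ and $\mathbb B^*$ are convex and weak\* compact,
$$(C\cap R\mathbb B)^\circ=\operatorname{conv}\big(C^\circ\cup R^{-1}\mathbb B^*\big).$$
We have $z^{**}\le1$ on this set. By the bipolar theorem, $z^{**}$ lies in the weak\* closure of $C\cap R\mathbb B$ in $Z^{**}$. Hence it lies in the weak\* closure of each set
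$$T_k:=\{u\in C\cap R\mathbb B\mid\langle y^*,u\rangle>1-1/k\}.$$

Fix $0<r<\operatorname{dist}(z^{**},Z)$. Closed balls of $Z^{**}$ are weak\* closed, so no $T_k$ is covered by finitely many closed balls of radius $r$ centered in $Z$. We can thus choose $u_k\in T_k$ with mutual distances greater than $r$. Since $\langle y^*,u_k\rangle\to1=\sup_Cy^*$, this contradicts (i).

(iii) Suppose that $N$ is dense in an open ball. Take a countable set $A\subset N$ contained and dense in this ball. Then $D:=\bigcup_{u\in A}D(u)$ is a meager lower set.

Let $E$ consist of the points that are not sent into $D$ by any finite, possibly empty, composition of the maps $z\mapsto(z+u)/2$ with $u\in A$. These compositions form a countable family of homeomorphisms of $Z$, so $E\ne\emptyset$ by Baire's theorem. The set $E$ is disjoint from $D$ and invariant under each of the maps. Since $\dim Z=\infty$, the set $A$ is not totally bounded. This is again $(*)$. $\square$

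*Proof of Theorem 5.1.* In both cases, Theorem 4.1 with $X$ a singleton and $q=0$ shows that (a) implies (b), (c), and the final assertion. Here we use that a descent sequence either is eventually constant or becomes a sequence of worthwhile moves once consecutive repetitions are deleted. It remains to prove that (b) and (c) each imply (a).

*Pre-less case.* Write $u\lhd z$ if $u\ne z$ and $\langle p(u),z-u\rangle\ge0$. This relation has the midpoint property.

It has neither finite cycles nor escaping sequences. Indeed, the points of either would form a closed bounded set without a minimal point, contrary to (b). Either would also give a bounded divergent descent sequence, contrary to (c). The absence of cycles yields
$$\langle p(z),u-z\rangle<0\quad\text{for all }u\in D(z)\setminus\{z\}.\tag{5.1}$$

All these properties persist when $\lhd$ is restricted to a closed separable infinite-dimensional subspace $Z_0$ and the sets $D(z)$ are formed there. By (5.1), none of these sets is dense in $Z_0$; if $p(z)$ vanishes on $Z_0$, then $D(z)=\{z\}$. By Lemma 5.2(iii), one of them is not nowhere dense. Thus $Z_0$ is reflexive by Lemma 5.2(ii). Since reflexivity is determined by closed separable subspaces, $Z$ is reflexive.

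Now work in $Z$. For $\theta\in\Theta\setminus\{0\}$ we have $-\theta\lhd0$, so $-\Theta\subset D(0)$. By (5.1), $\sup_{D(0)}p(0)=0$ and $p(0)$ is positive on $\Theta\setminus\{0\}$. Suppose that $\langle p(0),\theta_k\rangle\to0$ for some unit vectors $\theta_k\in\Theta$. Lemma 5.2(i), applied to $\{-\theta_k\}$, gives a unit vector $\theta\in\Theta$ with $\langle p(0),\theta\rangle=0$, which is impossible. Hence (2.1) holds with $\ell=p(0)$.

*Post-less case.* Assume (b). A post-less minimal point $\bar z$ of $\Xi$ is the strict minimizer of $p(\bar z)$ on $\Xi$. Hence $Z$ has the RNP by (R5).

If $\Theta\ne\{0\}$, take $\Xi:=\{\theta\in\Theta\mid1\le\|\theta\|\le2\}$ and its minimal point $\bar z$. The set $\Xi$ contains $t\bar z$ for some $t\ne1$, so $\langle p(\bar z),\bar z\rangle\ne0$. This number is positive because $\Theta\subset K[\bar z]$. Thus (2.1) holds with $\ell=p(\bar z)$.

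Assume (c). Then $Z$ has the RNP by [6, Remark 1.6]. Suppose that $\Theta$ is not well-based. Then each $p(z)$ has infimum zero on the unit vectors of $\Theta$. Given $z$, choose an arbitrarily small $v$ with $\langle p(z),v\rangle<0$, and then a unit vector $\theta\in\Theta$ with $\langle p(z),v+\theta\rangle\le0$. We have
$$z+v\preceq^{\rm post}z+v+\theta\preceq^{\rm post}z.$$
Iterating with summable norms $\|v\|$ gives a bounded divergent descent sequence, contrary to (c). $\square$

For example, $\ell^1$ admits a post-less universal structure, even one containing its positive cone, but no pre-less universal structure. The spaces $c_0$ and $L^1[0,1]$ admit neither kind. The space $\ell^2$ admits both kinds, but none whose half-spaces all contain its positive cone.

The pre-less theorem can also be stated without ordering cones. Call a total preorder on $Z$ *strictly convex* if, for $a\ne b$, every point $m$ of the open segment $(a,b)$ satisfies $m\prec a$ or $m\prec b$. A function $V\colon Z\to\mathbb R$ is *strictly quasiconvex* if $V(m)<\max\{V(a),V(b)\}$ for all such $a,b,m$.

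**Theorem 5.3** (reflexivity and attainment on all closed sets)**.** *For a real Banach space $Z$ the following are equivalent:*

**(a)** *$Z$ is reflexive.*

**(b)** *$Z$ carries a strictly convex total preorder with closed bounded level sets under which every nonempty closed set has a least element.*

**(c)** *$Z$ carries a strictly convex total preorder under which every nonempty closed bounded set has a least element.*

*If $Z$ is separable, these conditions are also equivalent to:*

**(d)** *Some strictly quasiconvex function $V\colon Z\to\mathbb R$ attains its infimum on every nonempty closed set.*

*In that case $V$ can be chosen lower semicontinuous.*

*Proof.* (a)$\Rightarrow$(b). Apply Theorem 3.1 with $X$ a singleton and $f=0$. The level sets are closed, and they are bounded by (P3). Proposition 2.5 gives the least elements. If $m\in(a,b)$ and $a,b\preceq m$, then (P2) makes $p(m)$ negative on both $a-m$ and $b-m$. This is impossible, so the preorder is strictly convex.

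The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(c) are immediate.

(c)$\Rightarrow$(a). Condition (c) passes to closed subspaces, so we may assume that $Z$ is separable and infinite-dimensional. The relation $\prec$ has the midpoint property and no escaping sequence, and $D(z)=\{z\}\cup\{u\mid u\prec z\}$. By Lemma 5.2(iii) there is an open ball $B$ such that no $D(z)$ with $z\in B$ is nowhere dense.

Choose open balls $B_k\subset B$ whose mutual distances are bounded away from zero. If $D(z)$ were dense for every $z\in B$, we could successively pick $z_k\in B_k$ with $z_{k+1}\prec z_k$. This would be an escaping sequence. Hence Lemma 5.2(ii) applies.

(b)$\Rightarrow$(d) for separable $Z$. We use the classical construction of a utility from a countable base $\{O_i\}_{i\ge1}$ of open sets; cf. [17]. Put
$$V(z):=\sum\{2^{-i}\mid O_i\cap\mathcal L(z)\ne\emptyset\}.$$
Clearly $u\preceq z$ implies $V(u)\le V(z)$. If $u\prec z$, then some $O_i$ contains $z$ and misses the closed set $\mathcal L(u)$, so $V(u)<V(z)$. Thus $V$ represents the preorder and satisfies (d).

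To prove lower semicontinuity, let $z_k\to z$. We may assume that $z$ is not a least element of $Z$, so that $\mathcal L(z)$ has at least two points. By strict convexity, each $O_i$ meeting $\mathcal L(z)$ contains some $v\prec z$. Since $\mathcal L(v)$ is closed, $v\prec z_k$ for large $k$, and so $O_i$ meets $\mathcal L(z_k)$. Hence $\liminf_kV(z_k)\ge V(z)$. $\square$

**Remark 5.4** (continuity is impossible)**.** If $\dim Z=\infty$, the function in (d) cannot be continuous. Suppose that $V$ is continuous and $V(a)<t<t+\delta<V(b)$. Take a bounded sequence $u_k$ with no convergent subsequence and with $V(u_k)<t$. Choose $y_k\in[u_k,b]$ with $V(y_k)=t+\delta/k$. The points $y_k$ stay away from $b$, so they have no convergent subsequence either. They form a closed bounded set on which $V$ does not attain its infimum.

## 6. Concluding remarks

The pre-less and post-less relations differ only in the point at which a move is evaluated. By Theorem 5.1, this choice determines which geometry of the outcome space is needed for a universal preference. Evaluation at the status quo requires the RNP, while evaluation at the new position requires reflexivity.

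Our results are existence theorems for ordering structures and do not provide a test for a prescribed structure. The constructions use the axiom of choice, and we claim no continuity of $p$. Unlike the Ekeland principle, Theorem 4.1 does not locate the minimal point near a given starting point. Its completeness and closedness assumptions refer to the metric $d$. We do not know whether it remains true when only the left-sequential quasimetric completeness of [2] is assumed.
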